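# The Price of Halting Consensus in Honest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Once a third of the players are corrupt, no partially synchronous consensus protocol is both safe and live. A fork leaves signed evidence, but a halt need not. We ask how much collateral an attacker can be made to lose when honest players must lose none. In our model, a deposit is released against a certificate that anyone can check offline, and it is forfeited if no such certificate ever appears.

Assume ideal signatures and at most $f$ static corruptions among $n$ players. We determine the largest number of deposits that every fork or permanent halt can be made to forfeit, up to an arbitrarily small error probability. It is $\lceil (n-f)/2\rceil$ for $n/3\le f<3n/7$, it is $n-2f$ for $3n/7\le f<n/2$, and it is zero beyond. The first value is attained deterministically. The second is attained using a secret shared at setup, with error $O(n^2/R)$ when release takes $R$ communication steps. For $3n/7\le f<n/2$, guaranteeing more than $\lceil(n-2f)/2\rceil$ forfeits forces error $\Omega(1/(nR))$. For $f\ge 7n/15$, no error-free protocol guarantees even one. As an application, we deter rational players with arbitrary bounded payoffs, including players who profit from a halt.

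**Keywords:** distributed consensus, accountable liveness, collateral, equilibrium analysis

## 1 Introduction

*Consensus* in a partially synchronous network tolerates fewer than $n/3$ Byzantine players [2]. Blockchain protocols try to go further by asking each player for a deposit. If every successful attack destroys enough deposits, then only an attacker who is indifferent to money will mount one.

Srivastava and Gujar [1] study this idea with $t$ Byzantine players, $k$ rational players and an honest majority. They classify rational players by whether they gain from forks, censorship or halts. Their protocol pRFT addresses the first kind. For the last kind they prove an impossibility when $n/3\le t+k<n/2$: a silent player looks like a slow one, so no proof of fraud can convict it. Lewis-Pye, Neu, Roughgarden and Zanolini [4] later obtained certificates of guilt for liveness attacks under an additional timing assumption. They also proved that optimally resilient protocols cannot provide these under partial synchrony alone.

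These results limit what can be *proved against* a player. They leave open what an attack can be made to *cost*. We determine this cost exactly, with no timing assumption beyond partial synchrony and no outside adjudicator.

### Our Approach

We reverse the burden of proof. A player recovers its deposit by showing a certificate, and we then call it *cleared*. Honest players must be cleared even if the protocol halts. A protocol has *price* $c$ if every violation of consensus leaves at least $c$ players uncleared forever.

The difficulty is that any $n-f$ players must be able to clear themselves, since they may be the honest ones. An attacker can therefore collect its deposits during a partition and fall silent afterwards. So by the time enough players are cleared, the honest players must be able to finish alone, although they are fewer than two thirds.

We achieve this in two ways. The protocol Recover excludes players who have signed conflicting messages and finishes without them. The protocol Climb makes the players' parting statements determine the decision. Table 1 shows that the better of the two is always optimal. The price falls abruptly at $3n/7$: for $n=700$, it is $201$ at $f=299$ and $100$ at $f=300$.

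| Corruptions | Optimal price, arbitrarily small error | Optimal price, no error |
|---|---|---|
| $n/3\le f<3n/7$ | $\lceil (n-f)/2\rceil$ | $\lceil (n-f)/2\rceil$ |
| $3n/7\le f<7n/15$ | $n-2f$ | at most $\lceil (n-2f)/2\rceil$ |
| $7n/15\le f<n/2$ | $n-2f$ | $0$ |
| $f\ge n/2$ | $0$ | $0$ |

*Table 1: Deposits forfeited by a fork or permanent halt in the model of Section 4.*

### 1.1 Our Contributions

All results assume partial synchrony, static corruptions, ideal signatures and offline release certificates.

- We determine the optimal price for every $n$ and $f$ (Theorem 1). The impossibility covers all protocols in the model, including randomized protocols with trusted setup (Theorem 3).
- We give two matching protocols. Recover is deterministic (Theorem 7). Climb uses one secret shared at setup, and only its termination can fail (Theorem 9).
- We show that for fixed $n,f$ with $f\ge 3n/7$ and $n-2f\ge2$, the least error at the optimal price is $\Theta(1/R)$, where $R$ is the time needed to be cleared (Theorems 4 and 9). For $f\ge 7n/15$, every positive price needs positive error (Theorem 5).
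- We show that large enough deposits deter $k$ rational players with bounded payoffs, colluding with $t$ Byzantine players, up to arbitrarily small error, exactly when

$$n>\max\Big\{3t+k,\ \min\big\{3t+2k,\ \tfrac73(t+k)\big\}\Big\}.\tag{1}$$

Corollary 10 gives the precise statement. It avoids the impossibility of [1] by changing how penalties arise, while keeping the requirement that honest players are never penalized.

## 2 Related Work

**Accountable Liveness.** The closest work is [4]. It identifies culprits when $f<n/2$ and less than half of every sufficiently long interval is asynchronous. Vigil [5] treats selective silence under similar timing assumptions. Both convict players at a finite time for missing a deadline. Our guarantee concerns permanent halts and convicts nobody, so it does not contradict their impossibilities. Suspecting a player until it responds goes back to PeerReview [14]. Paying out against a witness is central to secure computation with penalties [15], where a ledger with deadlines is available.

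**Rational Agreement.** TRAP [3], pRFT [1] and SNARE [8] deter forks by players who want progress. Budish, Lewis-Pye and Roughgarden [7] and CoBRA [6] show that, under partial synchrony, forking players can withdraw before evidence arrives. The first two cases of Theorem 3 adapt these partition arguments and those of [2]. Abraham, Dolev, Geffner and Halpern [9] approximately implement mediators in asynchrony for $n>3t+2k$. They assume a punishment strategy that is carried out on the players' behalf after a deadlock. Our model has no such executor.

**Techniques.** Our voting subroutine is a single-shot variant of Simplex [16], with an accountability argument in the style of Polygraph [11]. Enlarged quorums appear in Flexible BFT [10]. Continuing after excluding proven culprits appears in [12, 13], where decisions may conflict before recovery. Here they may not. Rounding an approximately known level at a random threshold is due to Varghese and Lynch [17], and is used for Byzantine agreement in [18].

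## 3 Preliminaries

There is a set $\mathcal P$ of $n\ge2$ players, at most $f<n$ of whom are corrupt. Throughout,

$$h=n-f,\qquad g=n-2f.$$

When $f<n/2$, any $h$ players include at least $g\ge1$ honest ones. Note that $f<3n/7$ means $f<3g$, and $f\ge7n/15$ means $f\ge7g$.

### 3.1 Cryptographic and Network Preliminaries

**Network Settings.** Time is discrete and all players start at time $0$. In each step a player receives messages, computes, and sends finitely many messages. A message sent at time $\tau$ arrives after $\tau$ and by $\max(\tau,\mathrm{GST})+\Delta$. The bound $\Delta\ge1$ is known. The stabilization time GST is finite and unknown. The adversary chooses the inputs and the corrupt players at the outset, sees all messages, and controls the delays and GST.

**Signatures and Setup.** Signatures are ideal and transferable. A trusted setup, independent of the inputs, may distribute keys and correlated randomness. No trusted party acts afterwards.

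### 3.2 Consensus

Each player's input is a finite set of transactions. A player may irrevocably *decide* one such set, called a block.

**Definition 1 (Consensus).** An execution achieves consensus if it satisfies the following.

- *Agreement:* no two honest players decide differently.
- *Validity:* a block decided by an honest player contains the input of some honest player. If all players are honest, it is contained in the union of their inputs.
- *Termination:* every honest player decides.

Validity rules out censoring a transaction that all honest players hold. Our impossibilities use only a weak consequence of it: if all players are honest and have input $v$, then only $v$ is decided.

A *bundle* consists of signed inputs from $h$ distinct players. Our protocols begin by broadcasting signed inputs, so every honest player obtains a bundle. To decide a bundle is to decide the union of its inputs. Validity is then automatic for $f<n/2$.

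## 4 Our Model

### 4.1 Collateral and Price

A protocol specifies a predicate $V(i,\pi)$ that depends only on the public setup. Player $i$ is *cleared* if any player, honest or corrupt, ever outputs a *release certificate* $\pi$ with $V(i,\pi)=1$. A player who is never cleared forfeits its deposit.

The verifier has no clock or memory, and it sends no messages. This is deliberate. A halted ledger cannot adjudicate its own deposits, and a second live ledger could simply make the decision for the players.

**Definition 2 (Price).** Let $c\ge1$. An execution is *$c$-bad* if

- some honest player never outputs its own release certificate, or
- consensus fails and fewer than $c$ players remain uncleared forever.

A protocol has *price $c$ with error $\varepsilon$* if, against every adversary, the execution is $c$-bad with probability at most $\varepsilon$. Let $p(n,f)$ be the supremum of the prices achievable with every positive error, or $0$ if there are none.

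**Theorem 1 (The Price of an Attack).**

$$p(n,f)=\begin{cases}\infty & f<n/3,\\ \lceil (n-f)/2\rceil & n/3\le f<3n/7,\\ n-2f & 3n/7\le f<n/2,\\ 0& f\ge n/2.\end{cases}$$

### 4.2 The Game

As in [1], there is a set $T$ of at most $t$ Byzantine players and a set $K$ of at most $k$ rational players. The rest are honest, and $f=t+k$. Members of $T\cup K$ may communicate freely. Fixing the inputs and the strategies of $T$ and of the network gives a game among the members of $K$.

**Utility Structure.** Player $i\in K$ receives

$$u_i=w_i-L\cdot\mathbf 1[i\text{ is never cleared}].$$

Here $L$ is the deposit, valued the same whenever it is returned. The payoff $w_i$ is any measurable function of the execution with values in $[-\alpha,\alpha]$. The types of [1] correspond to payoffs with $w_i=0$ whenever consensus holds. Their worst type, $\theta=3$, gains $\alpha$ from any halt, censorship or fork. In an *$\eta$-Nash equilibrium*, no player can gain more than $\eta$ in expectation by deviating alone.

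### 4.3 Impossibilities

Fix a protocol with price $t+1$ and error $\varepsilon$, and two distinct inputs $v_0,v_1$. We sample the setup and one random tape per player, and use them in all the executions below.

A *copy* of a player runs the protocol with that player's keys and tape. A *room* is a set of copies of distinct players. When a room forms, its members receive all outstanding messages from one another. Later messages among them take one step, and they receive nothing else. A copy outside every room receives nothing.

A *scenario* has finitely many phases. All have fixed lengths except the last, which is infinite. In each phase, disjoint rooms run in parallel. Copies may be cloned between phases, and further messages may be withheld before the last phase. A player is *split* if it has more than one copy. A player is cleared in a scenario if some copy outputs its release certificate. A room with a given past runs identically in every scenario that contains it.

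**Claim 1.** *In a fixed scenario, each application of the following rules fails with probability at most $\varepsilon$.*

- **(R1)** *Suppose a room of the last phase has at least $h$ members, none split. Then they all output their release certificates. If at most $t$ players remain uncleared, the members also all decide the same block.*
- **(R2)** *Suppose at most $f$ players are split. If at most $t$ players remain uncleared, no two unsplit players decide differently.*
- **(R3)** *Suppose nobody is split and all inputs are $v$. Then every decision is $v$.*

*Proof.* For (R1), corrupt everyone outside the room and put GST at the start of the last phase. The adversary runs the corrupt players' copies and outputs their certificates. A failure of the rule is a bad execution.

A failure of (R2) or (R3) is visible at a finite time. Corrupt the split players, follow the scenario until time $N$, and put GST there. A failure by time $N$ makes the execution bad. For (R3), this holds whether or not everyone is later cleared. Now let $N\to\infty$. ∎

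For $f<n/2$, a room with at least $h$ members has an unsplit member whenever (R2) applies. So (R2) lets us equate the decisions of two such rooms.

**Lemma 2.** *Let $f<n/2$. Suppose that after some phase the split players form a nonempty set $X$ with $2|X|+g\le f$. Let $Q,Q'$ be sets of $h$ players outside $X$. On the event that everyone has already been cleared, at most $4f-3$ applications of the rules show that $Q$ and $Q'$, each run as the last phase, decide the same block.*

*Proof.* Put $x=|X|$. Every such room decides, by (R1). It is described by the $f-x$ players that it omits from $\mathcal P\setminus X$, a set of size $2(f-x)+g+x$.

If two omitted sets are disjoint, the rooms share $g+x$ players. Cloning these players runs both rooms with $2x+g\le f$ players split. The rooms therefore agree, by (R2).

Two omitted sets that differ by one exchange are both disjoint from a third, since $g+x\ge1$. So $Q$ and $Q'$ are joined by a path of at most $2(f-x)$ such comparisons. This takes at most $4(f-x)+1$ applications. ∎

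**Theorem 3 (Limits on the Price).** *A protocol with price $t+1$ has error at least $1/(5n)$ in each of these cases:*

1. *$f\ge n/2$;*
2. *$n/3\le f<n/2$ and $t\ge\lceil h/2\rceil$;*
3. *$3n/7\le f<n/2$ and $t\ge g$.*

*Proof.* Write $S^b$ for copies of the players in $S$ with input $v_b$.

*Case 1.* Divide the players into $A$ and $B$, each of size at least $h$, and run the rooms $A^0$ and $B^1$. By (R1), everyone is cleared and both rooms decide. Applying (R3) to each room in a scenario of its own shows that they decide $v_0$ and $v_1$. This contradicts (R2). One of these five applications must fail, so $\varepsilon\ge1/5$.

*Case 2.* Divide the players into $A,B,C$ of sizes $\lceil h/2\rceil,\lfloor h/2\rfloor,f$. Both $A$ and $B$ have size at most $\min(t,f)$. By (R1) and (R3), the rooms $(A\cup C)^0$ and $(B\cup C)^1$ clear their members and decide $v_0$ and $v_1$. Running both splits only $C$, which contradicts (R2). Again $\varepsilon\ge1/5$.

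*Case 3.* We may assume $\varepsilon<1/4$. Divide the players into $A,B,D$ of sizes $f,f,g$. In the first phase, run the rooms $(A\cup D)^0$ and $(B\cup D)^1$ through time $R$. By (R1), we can choose $R$ so that each room clears all its members with probability at least $3/4$. Let $E$ be the event that both do, so that $\Pr[E]\ge1/2$. We call the resulting state the *double start*.

Only $D$ is split, and $3g\le f$. On $E$, Lemma 2 equates the decisions of any two rooms of $h$ members drawn from $A^0\cup B^1$. We now find one such room that decides $v_0$.

Choose $A'\subseteq A$ of size $g$ and $B'\subseteq B$ of size $f-g$. Consider the second-phase room

$$Z=(A'\cup D\cup B')^0,$$

in which the copies of $B'$ were idle during the first phase. It has $h$ members. In the scenario without $(B\cup D)^1$, nobody is split and all inputs can be taken to be $v_0$. Only the $g\le t$ players of $B\setminus B'$ can remain uncleared there. By (R1) and (R3), $Z$ decides $v_0$.

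Since $2f-g\ge h$, there is a room $Q\subseteq A^0\cup B^1$ of size $h$ that avoids $A'$. Run $Z$ and $Q$ in parallel after the double start. The split players are $D\cup B'$, which number exactly $f$, and everyone is cleared. By (R2), $Q$ decides $v_0$.

Symmetrically, another room drawn from $A^0\cup B^1$ decides $v_1$. So on $E$, one of at most $(4f-3)+6\le2n+1$ applications fails. Hence $\varepsilon\ge1/(4n+2)\ge1/(5n)$. ∎

Above $3n/7$, even achievable prices can require error. Say that a protocol has *clearing time* $R\ge1$ if any $h$ players with a common input, running as a room from time $0$, all output their release certificates by time $R$ with probability at least $3/4$.

**Theorem 4 (Error against Time).** *Let $3n/7\le f<n/2$. A protocol with clearing time $R$ and price greater than $\lceil g/2\rceil$ has error at least $1/(20nR)$.*

**Theorem 5 (Error-Free Protocols).** *If $f\ge7n/15$, no protocol has price $1$ with error $0$.*

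Both proofs build up the double start one player's step at a time and show that the decision cannot change along the way. They appear in Appendices A and B.

## 5 Recover and Climb: Protocols with Optimal Price

In this section $f<n/2$. Each protocol takes a parameter $t\ge0$ and has price $t+1$.

Every signed message is broadcast and is tagged with its protocol instance. Malformed messages are ignored, and early ones are buffered. A player *holds* a certificate once it has received its parts, possibly inside other messages. Honest players keep running after they decide or are cleared.

In both protocols, a release certificate for $i$ consists of signatures on $\langle\mathsf{ack},i\rangle$ from $f+1$ players. It therefore always includes an honest signature.

### 5.1 Voting and View Change

Both protocols use a subroutine Vote. It takes a publicly checkable family of *quorums*, each of which contains an honest player, and a publicly checkable notion of a *justified* value. Players may start at different times, each with a justified value. Leaders rotate through the views $v=1,2,\dots$

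A *skip certificate* for view $v$ is a quorum of signatures on $\langle\mathsf{skip},v\rangle$. A *proposal* for $(v,x)$ is signed by the leader of $v$ and names a number $0\le u<v$. It contains a justification of $x$ if $u=0$, and a notarization of $(u,x)$ otherwise. It also contains skip certificates for all views strictly between $u$ and $v$.

A *notarization* of $(v,x)$ is such a proposal with a quorum of signatures on $\langle\mathsf{vote},v,x\rangle$. Adding a quorum of signatures on $\langle\mathsf{commit},v,x\rangle$ gives a *commit certificate* for $x$.

In view $v$, a player acts as follows.

1. On entry, the leader makes one proposal. It uses its highest notarization from an earlier view, or its own value if it has none.
2. The player votes for the first proposal of view $v$ that it holds.
3. If it is still in the view $4\Delta$ steps after entering, it signs $\langle\mathsf{skip},v\rangle$.
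4. On holding a notarization or skip certificate for $v$, it relays it and enters view $v+1$. If this was a notarization of $(v,x)$ and it has not signed a skip for $v$, it first signs $\langle\mathsf{commit},v,x\rangle$.

Each player relays the first commit certificate that it holds.

**Claim 2.**

*(a) The value of every commit certificate is justified.*

*(b) Two commit certificates for different values exhibit two quorums whose common members are all provably corrupt.*

*(c) If all honest players start, and each can form a quorum from the honest players, then they all obtain commit certificates.*

The proof is in Appendix C.

### 5.2 The Protocol Recover

Assume $f<3g$ and $2t<h$. Then $h<4g$ and $t<2g$.

**Propose Phase.** Each player runs Vote on its bundle. Any $h$ players form a quorum, and every bundle is justified. Call this instance $\mathsf{Vote}_1$. A *conflict* is a pair of its commit certificates for different bundles. By Claim 2(b), a conflict *exposes* at least $2h-n=g$ corrupt players.

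**Support Phase.** On first holding a commit certificate of $\mathsf{Vote}_1$, say for $x$, a player signs $\langle\mathsf{support},x\rangle$. A *support certificate* for $x$ consists of $h$ such signatures and a commit certificate for $x$.

**Confirm Phase.** On first holding a support certificate, say for $x$, a player signs $\langle\mathsf{confirm},x\rangle$ and attaches that certificate. Confirmations of $x$ from $n-t$ players, with their attachments, form a *full certificate*.

**Lock Phase.** On first holding a full certificate, say for $x$, a player signs $\langle\mathsf{lock},x\rangle$. On holding $h$ locks on $x$, it decides $x$.

**Release.** A player relays the first valid confirmation that it holds from each $i$, and signs $\langle\mathsf{ack},i\rangle$.

**Recovery Phase.** This rule takes priority over the others. On first holding a conflict, a player relays it and signs acks for all players. It never again signs a support, confirmation or lock. It signs a *report* containing the support certificate behind its confirmation and the full certificate behind its lock, where these exist.

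A *clean quorum* is a set of $h$ players, presented with a conflict that exposes none of them. A set of reports, one from each member of a clean quorum $Q$, is *admissible* if no member of $Q$ is a signer of two reported support certificates for different bundles. An admissible set *permits* bundles as follows.

1. If it contains a full certificate, it permits that certificate's bundle.
2. Otherwise, if it contains support certificates, it permits the bundle of any one whose signer set $W$ **minimizes** $|Q\cap W|$.
3. Otherwise, it permits every bundle.

A player holding an admissible set starts a second instance $\mathsf{Vote}_2$ on a permitted bundle. Its quorums are the clean quorums. A bundle is justified by an admissible set that permits it. An undecided player decides the bundle of any commit certificate of $\mathsf{Vote}_2$.

### 5.3 The Protocol Climb

Assume $n/3\le f<n/2$ and $t<g$. Fix a height $m\ge2$ and a total order on bundles. The setup draws $\rho$ uniformly from $\{1,\dots,m-1\}$ and privately gives each player a signed Shamir share [19]. Any $f+1$ shares determine $\rho$, and any $f$ shares are independent of it.

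**Climb Phase.** Each player broadcasts its bundle. For the first bundle $x$ received from each player, it signs $\langle\mathsf{level},x,1\rangle$. A *level-$j$ certificate* for $x$ consists of $h$ signatures on $\langle\mathsf{level},x,j\rangle$. On holding one with $j<m$, a player signs $\langle\mathsf{level},x,j+1\rangle$. Several bundles may climb at once.

**Exit Phase.** On first holding a level-$m$ certificate, a player relays it and stops signing level messages. It then signs a *statement* that lists its highest certificate for each bundle. Any signed list of level certificates is a valid statement, even the empty list.

**Release.** A player relays the first valid statement that it holds from each $i$, and signs $\langle\mathsf{ack},i\rangle$.

**Reveal Phase.** A *dossier* $M$ consists of statements from $n-t$ distinct players. On first holding a dossier, a player broadcasts it together with its own share of $\rho$. Let $\ell_M(x)$ be the highest level certified for $x$ in $M$, or $0$ if there is none. Define

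$$\mathrm{val}(M)=\min\{x:\ell_M(x)>\rho\}.$$

This set is nonempty, since $n-t>f$ and every honest statement contains a level-$m$ certificate. Call $M$ *decisive* if no bundle $x$ has $\ell_M(x)\in\{\rho,\rho+1\}$. A player who knows $\rho$ and has formed or received a decisive dossier $M$ decides $\mathrm{val}(M)$.

**Fallback.** Every player who knows $\rho$ and holds a dossier $M$ also starts Vote on $\mathrm{val}(M)$. Any $n-t$ players form a quorum. A bundle $x$ is justified by $f+1$ signed shares and a dossier with value $x$. An undecided player decides the bundle of any commit certificate.

### 5.4 Discussion

**Atomic Broadcast.** To maintain a ledger, run one instance per slot, each with its own setup and its own instalment of collateral. Start every instance on schedule, whether or not earlier slots have been decided. A player's input is the set of transactions it knows. A fork, permanent halt or permanent censorship of the ledger is then a failure of some instance, and the price applies to that slot's instalments. Giving slot $r\ge1$ the error $\varepsilon/(r(r+1))$ keeps the total error at most $\varepsilon$.

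**Scope.** Forfeiture means that a deposit stays locked forever, so a finite delay forfeits nothing. A crashed player counts as corrupt. We have not optimized communication.

## 6 Analysis of Recover and Climb

The main task for Recover is to show that recovery preserves any earlier decision. The reporters may know nothing of that decision. The minimizing rule works because, in that case, too few players remain for a rival bundle to have found much support outside the reporters.

**Lemma 6.** *If $h$ locks on $y$ ever exist in an execution of Recover, then every admissible set in that execution permits only $y$.*

*Proof.* Let $\Lambda$ be the set of honest players who lock $y$. Then $|\Lambda|\ge g$, and a full certificate for $y$ exists. Two full certificates share at least $n-2t>f$ signers, and an honest player confirms only once. So every full certificate is for $y$.

Take an admissible set with authors $Q$. If it contains a full certificate, we are done. Suppose it does not. Then $Q\cap\Lambda=\emptyset$, since an honest player can lock only before it reports.

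At least $g$ corrupt players lie outside $Q$. Hence $Q$ has at least $h-(f-g)=2g>t$ honest members, and one of them is a signer of the full certificate for $y$. Its report contains a support certificate for $y$. Call the signer set of that certificate $W_y$.

Let $W$ be the signer set of a reported support certificate for some $z\ne y$. No honest player both supports $z$ and locks $y$, since it would hold a conflict at the second of these actions. So $\Lambda$ is disjoint from $Q\cup W$, and

$$|Q\cap W|\ge 2h-(n-g)=2g.$$

By admissibility, $Q\cap W$ and $Q\cap W_y$ are disjoint. Therefore $|Q\cap W_y|\le h-2g<2g$. Every minimizing certificate is thus for $y$. ∎

**Theorem 7.** *Let $f<3n/7$ and $2t<n-f$. In every execution of Recover, agreement and validity hold and every honest player obtains its release certificate. If at least $n-t$ players are cleared, every honest player decides.*

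*Proof.* Let $f_0\le f$ be the actual number of corrupt players. A clean quorum contains at least $h-f_0+g$ of the $n-f_0$ honest players. Since

$$2(h-f_0+g)-(n-f_0)=3g-f_0>0,$$

two clean quorums share an honest player. By Claim 2(b), all commit certificates of $\mathsf{Vote}_2$ agree. Decisions by locks agree because full certificates do. The two kinds of decision agree with each other by Lemma 6 and Claim 2(a).

Suppose some honest player ever holds a conflict. Then all do, and they acknowledge everyone. Any $h$ honest reports are admissible, because honest players are never exposed and support only one bundle. So all honest players start $\mathsf{Vote}_2$, and they decide by Claim 2(c).

Suppose instead that no honest player ever holds a conflict. By Claim 2(c), they all obtain and relay commit certificates of $\mathsf{Vote}_1$. These must be for a single bundle $x$. All honest players then support $x$, confirm $x$, and receive at least $h\ge f+1$ acks.

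If $n-t$ players are cleared in this case, each has a confirmation that an honest player relayed. These confirmations are for $x$, since otherwise their attachments would give an honest player a conflict. Every honest player therefore obtains a full certificate, locks $x$ and decides. ∎

For Climb, the key fact is that all dossiers are close, whenever and by whomever they are formed.

**Lemma 8.** *Any two dossiers $M,M'$ in an execution of Climb satisfy $|\ell_M(x)-\ell_{M'}(x)|\le1$ for every bundle $x$.*

*Proof.* By symmetry, it suffices to show that $\ell_{M'}(x)=j\ge2$ implies $\ell_M(x)\ge j-1$. The level-$j$ certificate has at least $g>t$ honest signers, so one of them has a statement in $M$. That player held a level-$(j-1)$ certificate when it signed level $j$, and it made its statement afterwards. ∎

**Theorem 9.** *Let $n/3\le f<n/2$ and $t<n-2f$. In every execution of Climb, agreement and validity hold and every honest player obtains its release certificate. Termination always holds if at most $t$ players are corrupt. The protocol has price $t+1$ with error $2n^2/(m-1)$, and clearing time $m+4$.*

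*Proof.* **Release.** If no honest player ever exited, the bundle of an honest player would climb to level $m$, a contradiction. So some honest player exits, and the certificate it relays makes all of them exit. Each honest statement is then acknowledged by all honest players. In a room of $h$ players, level-$j$ certificates form at time $j+2$ and acks arrive by time $m+4$.

**Agreement.** Suppose a decisive dossier $M$ ever exists. Each bundle has $\ell_M(x)\le\rho-1$ or $\ell_M(x)\ge\rho+2$. By Lemma 8, the set $\{x:\ell_{M'}(x)>\rho\}$ is the same for all dossiers $M'$. Every direct decision and every justified bundle therefore equals $\mathrm{val}(M)$.

If no decisive dossier exists, all decisions come from the fallback. Its quorums intersect in at least $n-2t>2f-g\ge f$ players, so these decisions agree by Claim 2(b).

**Termination.** Suppose $n-t$ players are cleared. Each has a statement that an honest player relayed. Thus every honest player obtains a dossier and releases its share, and all of them learn $\rho$. If at most $t$ players are corrupt, this supposition holds, and the fallback terminates by Claim 2(c).

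In general, let $M_0$ be the first dossier broadcast by an honest player, breaking ties by index. Before that step, no honest message depends on an honest share. So the existence and content of $M_0$ are independent of $\rho$.

By induction on the level, every certified bundle was signed at level $1$ by an honest player. There are at most $n^2$ such bundles. Hence at most $2n^2$ values of $\rho$ make $M_0$ indecisive. For every other value, all honest players receive $M_0$ and decide. ∎

*Proof of Theorem 1.* For $f<n/3$, run Vote on bundles with quorums of size $h$, and clear everyone unconditionally. Quorums share at least $g>f$ players, so by Claim 2 consensus never fails. For the next two ranges, use Theorem 7 with $t=\lceil h/2\rceil-1$ and Theorem 9 with $t=g-1$ and $m$ large. Theorem 3 excludes all larger prices. ∎

We now return to the game of Section 4.2.

**Corollary 10 (Rational Consensus).** *Let $k\ge1$ and $t+k<n$. If (1) holds, then for every $\varepsilon>0$ there is a protocol that always clears honest players and has the following properties, whatever the strategies of $T$ and the network. If $t+k<3n/7$, one may take $\varepsilon=0$.*

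*(a) If $L>2\alpha$, consensus fails with probability at most $\varepsilon+k\eta/(L-2\alpha)$ in every $\eta$-Nash equilibrium.*

*(b) Suppose $L\ge k\alpha$ and each $w_i$ is zero when consensus holds. Then following the protocol gives each member of $K$ utility $0$, and no joint deviation gives $K$ a total expected utility above $k\alpha\varepsilon$.*

*Conversely, suppose (1) fails. Take any protocol that almost surely gives honest players their release certificates against $t+k$ corruptions, and almost surely achieves consensus against $t$ corruptions. For every $L$, some nonempty coalition of type $\theta=3$, helped by $T$ and the network, can gain at least $\alpha/(6n)$ per member.*

*Proof.* By Theorem 1, condition (1) is equivalent to $p(n,t+k)>t$. If $t+k<n/3$, consensus never fails and everyone is cleared. Otherwise use Recover or Climb with parameter $t$. Except with probability $\varepsilon$, a failure of consensus leaves $t+1$ players uncleared, and one of them must be rational.

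(a) In both protocols, a player can get cleared whatever it has done before. In Climb it broadcasts an empty statement. In Recover it confirms the first support certificate it holds; it eventually receives one unless a conflict clears it anyway. Also, a cleared player eventually receives $f+1$ acks, since an honest player relays the message that caused its ack.

Let $q$ be the probability that player $i$ is never cleared, and let $q_N$ be the probability that it lacks $f+1$ acks at time $N$. Then $q_N\to q$. Consider the deviation that switches to getting cleared exactly when $i$ lacks these acks at time $N$. It changes nothing in other executions, so it gains at least $Lq-2\alpha q_N$. Letting $N\to\infty$ gives $(L-2\alpha)q\le\eta$. A union bound over $K$ proves (a).

(b) If $K$ follows the protocol, at most $t$ players deviate. Consensus then holds and all of $K$ is cleared. Under any deviation, the total utility is at most $0$ when consensus holds. It is at most $k\alpha-L\le0$ when a member is uncleared. The remaining event has probability at most $\varepsilon$.

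For the converse, rerun the proof of Theorem 3 with $f=t+k$. The rooms to which (R1) is applied now clear their members almost surely. So, for any $\gamma>0$, long enough finite phases and truncations give each adversary in that proof the following property. With probability at least $1-\gamma$, everyone outside a fixed set of at most $t$ corrupt players is cleared. This set is $A$ or $B$ for a single room in Case 2. It is $B\setminus B'$ or its mirror image for the room $Z$ or its mirror image in Case 3. Otherwise it is empty.

The same union bound shows that one of these adversaries violates consensus with probability at least $1/(5n)$. By hypothesis it corrupts more than $t$ players. It therefore arises from (R1) or (R2), and the violation is a halt or a fork. Enlarge its fixed set to a set $T$ of $t$ corrupt players, and let $K$ be the other corrupt players. Each member of $K$ has expected utility at least $\alpha/(5n)-L\gamma$, compared with $0$ when $K$ follows the protocol. Take $\gamma$ small. ∎

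## 7 Conclusion & Future Work

Under partial synchrony, silence cannot be proved, but a permanent halt can still be made costly whenever a majority is honest. With offline release certificates, we determined that cost exactly. Up to $3n/7$ corruptions, the optimal price is attained deterministically. At that point it drops from about $2n/7$ to $n/7$ deposits, and from $7n/15$ onwards any positive price requires some error.

**Future Work.** The exact error-free price for $3n/7\le f<7n/15$ remains open. So does the dependence on $n$ between the error bounds of Theorems 4 and 9. It would also be useful to remove the shared secret from the setup of Climb.

## A Proof for Theorem 4

Let $s=\lceil g/2\rceil$, so that $t\ge s$. Take $A,B,D$ and $E$ from Case 3 of Theorem 3, with $R$ the clearing time. We argue on $E$ and count the applications of the rules.

*Step 1 (A sequence of configurations).* A *configuration* is a state at time $R$. In each configuration below, the room $(B\cup D)^1$ has run in full, so $B\cup D$ is cleared. Each copy $i$ in the other room has a cutoff $\tau_i$, after which it has received nothing.

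Begin with all cutoffs equal to $0$ and with input $v_1$ for the members of $A$. Change their inputs to $v_0$ one at a time. Then, for $j=1,\dots,R$, raise the cutoffs from $j-1$ to $j$ one at a time. The last configuration is the double start.

Consecutive configurations differ in only one copy. Indeed, any message affected by the change would arrive after all current cutoffs. There are $f(R+1)$ changes to members of $A$. In the first configuration the copies $D^0$ affect nobody. After deleting them, nobody is split and all inputs are $v_1$.

*Step 2 (Rooms that must agree).* Choose $B_0,B_1\subseteq B$ of size $g+s$ with the smallest possible intersection. For $S\subseteq A$ of size $s$ and $b\in\{0,1\}$, put

$$Q(S,b)=(A\setminus S)\cup B_b.$$

This room has $h$ members. When it runs after any of our configurations, only $S$ can remain uncleared. So it decides, by (R1). If $S\cap S'=\emptyset$, then

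$$|Q(S,0)\cap Q(S',1)|=\max(f-2s,\,2g)\le f-g.$$

Running both rooms splits at most $f$ players, including $D$. They agree by (R2).

Since $f\ge3s$, any two sets $S$ are both disjoint from a third. Within one configuration, we can therefore carry a decision from $Q(S,0)$ to any $Q(S',0)$ using four applications.

*Step 3 (Following the sequence).* In the first configuration, $Q(S,0)$ decides $v_1$ by (R1) and (R3). A change to a copy in $D^0$ does not affect this room. Before a change to $i\in A$, move to a room $Q(S',0)$ with $i\in S'$, which the change does not affect.

After at most $2+4f(R+1)$ applications, we have a room that decides $v_1$ from the double start. The symmetric sequence gives one that decides $v_0$. This contradicts Lemma 2. The total number of applications is at most

$$4+8f(R+1)+(4f-3)\le10nR.$$

Hence $10nR\,\varepsilon\ge\Pr[E]\ge1/2$. ∎

## B Proof for Theorem 5

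By Theorem 3 we may assume $g\ge1$. So $f\ge7g$, $t=0$, and the rules hold almost surely. Choose $R$ and $E$ as in Case 3 of Theorem 3, and use the configurations of Appendix A. Put $a=\lceil(f-g)/2\rceil$. Then $3g\le a\le f-3g$ and $2a\le f$.

Call a room $Q\subseteq A\cup B$ of size $h$ *balanced* if $|A\setminus Q|=a$. We run balanced rooms in a second phase of fixed length. By (R1), each eventually clears its members. From the double start and on $E$, each also decides. There are finitely many rooms and configurations, including those of the symmetric sequence. So for a long enough second phase, with positive probability $E$ holds and all of this happens within that phase. Fix such an outcome on which the rules hold.

A *follow-up* of $Q$ is a third-phase room obtained from $Q$ by replacing $a$ of its members with $A\setminus Q$. Everyone outside a follow-up is already cleared, so it decides by (R1). Call $Q$ *good* in a configuration if one of its follow-ups decides $v_1$. By (R3), every balanced room is good in the first configuration.

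*Step 1 (Changing the room).* Let $Q,Q'$ be balanced with $Q\cup Q'=A\cup B$. We show that all their follow-ups agree.

Run both rooms in the second phase. This clears everyone and splits $X=D\cup(Q\cap Q')$, which has size $3g$. Since $7g\le f$, Lemma 2 shows that all third-phase rooms of $h$ players outside $X$ decide one block.

Let $Z$ be a follow-up of $Q$. It omits at least $a-2g$ members of $Q\setminus Q'$. Form a room $Y$ from $Q'\setminus Q$ and $2g$ members of $Q\setminus Q'$, choosing at most $\max(0,4g-a)$ of the latter from $Z$. Then $Y$ has $h$ members and avoids $X$.

To run $Y$ and $Z$ together, we split $X$, the set $A\setminus Q$, and the members of $Q\setminus Q'$ that lie in both rooms. Their number is at most

$$3g+a+\max(0,4g-a)=\max(3g+a,\,7g)\le f.$$

By (R2), $Z$ decides the common block. The same argument applies to every follow-up of $Q'$.

*Step 2 (Changing the configuration).* Let $Q$ be good. A change to a copy in $D^0$ affects neither $Q$ nor its follow-ups. So suppose the next change is to $i\in A$. If $i\in Q$, use Step 1 to replace $Q$ with a good balanced room that omits $i$. Such a room exists because $2a\le f$ and $2(f-g-a)\le f$.

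Now $Q$ runs identically in both configurations. Let $Z$ be a follow-up that decides $v_1$ in the old one. Choose a follow-up $Z'$ that drops $a$ members of $Q$ disjoint from those dropped by $Z$. Then $|Z\cap Z'|=h-a\le f-g$.

Split $D\cup(Z\cap Z')$, which has at most $f$ members and contains $i$. The adversary can compute both versions of $i$'s copy, and they look the same to everyone else until the third phase. It runs $Z$ with the old version and $Z'$ with the new one. By (R2), $Z'$ decides $v_1$. So $Q$ is good in the new configuration.

*Step 3 (The contradiction).* Some balanced room is therefore good at the double start. Its members have already decided in the second phase, and each follow-up contains some of them. So this room decides $v_1$. The symmetric argument gives a room that decides $v_0$ from the double start, which contradicts Lemma 2. ∎

## C Proof for Claim 2

(a) A commit certificate for $x$ contains a chain of notarizations of $x$ in decreasing views. The chain ends in a justification of $x$.

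(b) Take commit certificates for $(v,x)$ and $(v',x')$ with $v\le v'$ and $x\ne x'$. The chain inside the second either visits view $v$ or passes over it. In the first case, two quorums voted for different values in view $v$. In the second, one quorum signed skips for $v$ and another signed commits for $v$. An honest player signs neither pair of messages, so every common member is provably corrupt.

(c) Commit certificates are relayed, so suppose for a contradiction that no honest player ever holds one.

Every honest player passes through every view. Indeed, if one leaves a view, it relays the certificate that lets the others leave. If none leaves, they all sign skips and so form a skip certificate. An honest leader can always propose, because it left each view after its highest notarization by a skip certificate.

Only finitely many views are entered by any finite time. So some view $v$ with an honest leader is first entered by an honest player at a time $\tau$ after GST and after all honest players have started. All honest players enter $v$ by $\tau+\Delta$. They receive the leader's unique proposal, say for $x$, by $\tau+2\Delta$.

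No honest player signs a skip for $v$ before $\tau+4\Delta$, so no skip certificate for $v$ exists before then. By $\tau+2\Delta$, each honest player has therefore voted for $x$ or relayed a notarization of $(v,x)$. By $\tau+3\Delta$, all of them hold such a notarization and have signed a commit. These signatures form a commit certificate, a contradiction. ∎
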